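\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short convergence proof for second order proximal-gradient
dynamical systems through the Moreau envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Bo\c{t}, Csetnek and L\'aszl\'o proved that, under a Kurdyka--\L{}ojasiewicz
assumption, the bounded trajectories of a second order proximal-gradient system
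converge to critical points of a nonsmooth nonconvex objective. We give a short,
self-contained proof of their theorem. The system is a heavy ball equation for
the Moreau envelope of the whole objective, up to a small relative error in the
force, and a classical energy for the heavy ball absorbs this error. The
argument covers a larger range of parameters, uses the Kurdyka--\L{}ojasiewicz
property only for the objective itself, and also gives the known convergence
rates.

\section{Introduction}\label{sec-intro}

Consider the problem
\begin{equation}\label{problem}
\inf_{x\in\R^n}\,[f(x)+g(x)],
\end{equation}
in which $f:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower
semicontinuous, while $g:\R^n\to\R$ is differentiable and $\nabla g$ is
Lipschitz continuous with constant $\beta\ge0$. No convexity is asked of $g$.
Given $\gamma,\lambda>0$ and $u_0,v_0\in\R^n$, we are interested in the long
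time behaviour of the solution of
\begin{equation}\label{system}
\left\{\begin{array}{l}
\ddot x(t)+\gamma\dot x(t)+x(t)=\prox_{\lambda f}\big(x(t)-\lambda\nabla g(x(t))\big),\\[2pt]
x(0)=u_0,\quad \dot x(0)=v_0,
\end{array}\right.
\end{equation}
where $\prox_{\lambda f}(z)$ is the minimizer of
$\lambda f+\frac12\|\cdot-z\|^2$.

The first order relative of \eqref{system},
\[
\dot x(t)+x(t)=\prox_{\lambda f}\big(x(t)-\lambda\nabla g(x(t))\big),
\]
was studied for convex $g$ by Antipin \cite{antipin} and Bolte \cite{bolte},
with $f$ an indicator function, and by Abbas and Attouch \cite{abbas-attouch},
with general $f$. Bo\c{t} and Csetnek \cite{bc} treated nonconvex $g$. For the
second order system with convex $g$ and an indicator function $f$, see
\cite{antipin,attouch-alvarez}. The subject is surveyed in \cite{csetnek}.

The convergence theorem for \eqref{system} in the nonconvex setting is due to
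Bo\c{t}, Csetnek and L\'aszl\'o \cite[Theorem 16]{bcl}. They assume that $f+g$
is bounded from below, that the parameters satisfy three inequalities, and that
an auxiliary function $H$ on $(\R^n)^3$ has the Kurdyka--\L{}ojasiewicz (KL)
property. They conclude that a bounded trajectory has integrable velocity and
acceleration and tends to a critical point of $f+g$. Their proof, the only one
known to us, differentiates the nonsmooth function $f+g$ along the curve
$\ddot x+\gamma\dot x+x$. This calls for Br\'ezis' chain rule and for estimates
of the third derivative of $x$. It then shows that $\dot x$ and $\ddot x$ vanish
at infinity, describes the limit set of a lifted trajectory, and applies a KL
inequality uniformized over that set.

The purpose of this note is to prove the theorem without any of these steps. Let
$\Phi$ be the Moreau envelope of $\lambda(f+g)$. When $\lambda\beta<1$, this
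function has a Lipschitz continuous gradient, and every solution of
\eqref{system} satisfies
\begin{equation}\label{key}
\|\ddot x+\gamma\dot x+\nabla\Phi(x)\|\le\lambda\beta\,\|\nabla\Phi(x)\|.
\end{equation}
So $x$ is an inexact heavy ball trajectory in a smooth potential. A three-line
computation then produces a strict Lyapunov function, provided that
\begin{equation}\label{cond}
\lambda\beta<\frac{\gamma}{1+\gamma},
\end{equation}
and the KL inequality for $f+g$ at a single point finishes the proof. The
result is Theorem~\ref{main}. Its hypotheses are weaker than those of
\cite{bcl}, whose statement is recovered in Corollary~\ref{original}. The rates
of \cite[Theorem 20]{bcl} follow from the same estimates
(Theorem~\ref{rates}).

The ingredients come from earlier work. Drusvyatskiy and Lewis
\cite[Theorem 3.5]{dl} compared the proximal-gradient step with the proximal
step for the whole objective. Davis and Drusvyatskiy \cite{dd} used the Moreau
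envelope as a Lyapunov function for methods that never compute it, and our
identity \eqref{fixed} is a case of their Lemma 2.3. Mai and Johansson \cite{mj}
carried that idea over to complexity bounds for momentum methods. The exact
heavy ball on a Moreau envelope appears in \cite{ochs,agv}. The energy with a
mixed term $\ip{\nabla\Phi(x)}{\dot x}$ is that of Haraux and Jendoubi
\cite{hj}. B\'egout, Bolte and Jendoubi \cite{bbj} used a bound
$\varphi'(s)\ge c/\sqrt s$ to transfer a KL inequality from a $C^2$ potential to
such an energy, and the final length estimate is the classical one of
\L{}ojasiewicz \cite{loj} and Kurdyka \cite{kurdyka}. What we add is the
observation that \eqref{key} brings \eqref{system} within reach of this smooth
argument. No result of these papers is assumed below.

\section{Preliminaries}\label{sec-prelim}

For a proper lower semicontinuous function $h$ we write $\partial h$ for the
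limiting subdifferential and $\crit h=\{x:0\in\partial h(x)\}$ for the set of
critical points. We need only the following textbook facts (see \cite{rw}).
\begin{itemize}
\item Minimizers of $h$ are critical, and $\partial(h+q)=\partial h+\nabla q$
for every $C^1$ function $q$.
\item If $h$ is convex, then $\partial h$ is the subdifferential of convex
analysis, which is monotone. If $h$ is strongly convex, it has exactly one
minimizer.
\item The map $\prox_{\lambda f}$ is nonexpansive, and $u=\prox_{\lambda f}(z)$
if and only if $z-u\in\lambda\partial f(u)$.
\end{itemize}
We also use that a locally Lipschitz function of one real variable is
differentiable almost everywhere and is the integral of its derivative.

The set of cluster points of a curve $x(t)$ as $t\to+\infty$ is denoted by
$\omega(x)$. Throughout,
\[
F=\lambda(f+g),\qquad \kappa=\lambda\beta,\qquad
T(x)=\prox_{\lambda f}\big(x-\lambda\nabla g(x)\big).
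\]
Thus $\partial F=\lambda\partial f+\lambda\nabla g$ and $\crit F=\crit(f+g)$.

\section{Existence and uniqueness of the trajectories}\label{sec-exist}

The map $T$ is $(1+\kappa)$-Lipschitz, so the vector field
$(x,v)\mapsto(v,\,T(x)-x-\gamma v)$ is globally Lipschitz on $\R^n\times\R^n$.
As in \cite{bcl}, the Cauchy--Lipschitz theorem therefore gives, for all
$u_0,v_0\in\R^n$, exactly one solution $x\in C^2([0,+\infty),\R^n)$ of
\eqref{system}.

\section{Asymptotic analysis}\label{sec-asympt}

Suppose that $\kappa<1$, as is the case under \eqref{cond}. The function
$\lambda g+\frac\kappa2\|\cdot\|^2$ is convex, because its gradient is monotone.
Hence $F+\frac12\|\cdot-x\|^2$ is strongly convex for every $x$, and we may
define the Moreau envelope and the proximal map of $F$ by
\[
\Phi(x)=\min_{u\in\R^n}\Big\{F(u)+\tfrac12\|u-x\|^2\Big\},\qquad
P(x)=\argmin_{u\in\R^n}\Big\{F(u)+\tfrac12\|u-x\|^2\Big\}.
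\]
The first lemma collects known properties of these maps, with their proofs.

\begin{lemma}\label{envelope}
Let $\kappa<1$. Then:
\begin{itemize}
\item[(a)] $x-P(x)\in\partial F(P(x))$ and
$\|T(x)-P(x)\|\le\kappa\|x-P(x)\|$ for all $x\in\R^n$;
\item[(b)] $P$ is monotone and Lipschitz continuous;
\item[(c)] $\Phi$ is of class $C^1$, with $\nabla\Phi(x)=x-P(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The inclusion is the optimality condition for $P(x)$. It reads
$x-P(x)-\lambda\nabla g(P(x))\in\lambda\partial f(P(x))$, that is,
\begin{equation}\label{fixed}
P(x)=\prox_{\lambda f}\big(x-\lambda\nabla g(P(x))\big).
\end{equation}
By nonexpansiveness,
$\|T(x)-P(x)\|\le\lambda\|\nabla g(x)-\nabla g(P(x))\|\le\kappa\|x-P(x)\|$.

(b) The same inclusion at $x$ and at $y$, the monotonicity of $\partial f$ and
the $\kappa$-Lipschitz continuity of $\lambda\nabla g$ give
$\ip{x-y}{P(x)-P(y)}\ge(1-\kappa)\|P(x)-P(y)\|^2$. Both claims follow.

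(c) Using $P(x)$ as a competitor for $\Phi(y)$, and $P(y)$ as a competitor for
$\Phi(x)$, we get
\[
\ip{\tfrac{x+y}2-P(y)}{y-x}\le\Phi(y)-\Phi(x)\le\ip{\tfrac{x+y}2-P(x)}{y-x}.
\]
By (b), both bounds equal $\ip{x-P(x)}{y-x}+O(\|y-x\|^2)$.
\end{proof}

Now let $x$ be the solution of \eqref{system}, and define the functions of time
\[
u=P(x),\qquad p=x-u=\nabla\Phi(x),\qquad d=T(x)-u.
\]
By \eqref{system} and Lemma~\ref{envelope}(a),
\begin{equation}\label{ball}
\ddot x=-\gamma\dot x-p+d,\qquad \|d\|\le\kappa\|p\|,\qquad p\in\partial F(u).
\end{equation}
In particular \eqref{key} holds. We introduce an energy and a residual,
\[
E=\Phi(x)+\frac{\|\dot x\|^2+\gamma\ip{p}{\dot x}}{\gamma^2+2},
\qquad N=\sqrt{\|\dot x\|^2+\|p\|^2}.
\]
By Lemma~\ref{envelope}, both are locally Lipschitz in $t$, and \eqref{ball}
gives
\begin{equation}\label{speed}
\|\dot x\|\le N,\qquad \|\ddot x\|\le(\gamma+2)N.
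\end{equation}

\begin{lemma}\label{energy}
Assume \eqref{cond}, so that
$\delta:=\dfrac{\gamma-\kappa(1+\gamma)}{\gamma^2+2}>0$. Then:
\begin{itemize}
\item[(a)] $\dot E\le-\delta N^2$ almost everywhere on $[0,+\infty)$;
\item[(b)] $F(u)\le E\le F(u)+N^2$ everywhere on $[0,+\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $P$ is monotone, $\ip{\dot u}{\dot x}\ge0$ wherever $\dot u$ exists.
Hence $\ip{\dot p}{\dot x}\le\|\dot x\|^2$ almost everywhere, and \eqref{ball}
yields
\begin{align*}
(\gamma^2+2)\dot E
&=(\gamma^2+2)\ip{p}{\dot x}+\ip{2\dot x+\gamma p}{-\gamma\dot x-p+d}
  +\gamma\ip{\dot p}{\dot x}\\
&=-2\gamma\|\dot x\|^2-\gamma\|p\|^2+\gamma\ip{\dot p}{\dot x}
  +\ip{2\dot x+\gamma p}{d}\\
&\le-\gamma N^2+\kappa\big(2\|\dot x\|\|p\|+\gamma\|p\|^2\big)
 \le-\big(\gamma-\kappa(1+\gamma)\big)N^2.
\end{align*}

(b) As $\Phi(x)=F(u)+\frac12\|p\|^2$, we have
\[
(\gamma^2+2)\big(E-F(u)\big)
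=\big\|\dot x+\tfrac\gamma2p\big\|^2+\big(1+\tfrac{\gamma^2}4\big)\|p\|^2,
\]
and each of the two terms on the right lies between $0$ and
$(1+\frac{\gamma^2}4)N^2$.
\end{proof}

To pass from decay of the energy to convergence we use the KL property, in the
same form as \cite{bcl}. For $\eta\in(0,+\infty]$, let $\Theta_\eta$ consist of
the continuous concave functions $\varphi:[0,\eta)\to[0,+\infty)$ that vanish at
$0$ and are $C^1$ on $(0,\eta)$ with $\varphi'>0$.

\begin{definition}\label{KL}
A proper lower semicontinuous function $h$ has the \emph{KL property} at a
point $\ol z$ with $\partial h(\ol z)\ne\emptyset$ if, for some neighbourhood
$U$ of $\ol z$, some $\eta\in(0,+\infty]$ and some $\varphi\in\Theta_\eta$,
\[
\varphi'\big(h(z)-h(\ol z)\big)\,\|\xi\|\ge1
\quad\text{whenever } z\in U,\ \ 0<h(z)-h(\ol z)<\eta,\ \ \xi\in\partial h(z).
\]
It is a \emph{KL function} if this is so at every such point $\ol z$.
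\end{definition}

The property passes from $f+g$ to $F$ on replacing $\varphi(s)$ by
$\varphi(s/\lambda)$. We come to the main result.

\begin{theorem}\label{main}
Let $\lambda\beta<\gamma/(1+\gamma)$. Suppose that the solution $x$ of
\eqref{system} is bounded and that $f+g$ has the KL property at every point of
$\omega(x)\cap\crit(f+g)$. Then:
\begin{itemize}
\item[(a)] $\dot x\in L^1([0,+\infty),\R^n)$;
\item[(b)] $\ddot x\in L^1([0,+\infty),\R^n)$;
\item[(c)] $x(t)$ converges to a critical point of $f+g$ as $t\to+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: a critical cluster point.}
The curve $u=P(x)$ is bounded and $F$ is lower semicontinuous, so $E\ge F(u)$ is
bounded from below. By Lemma~\ref{energy}(a), $N^2$ is integrable on
$[0,+\infty)$. We can therefore choose $t_k\to+\infty$ such that $N(t_k)\to0$
and $x(t_k)$ converges to some $\ol x$. By continuity $P(\ol x)=\ol x$. Hence
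$\ol x$ is critical by Lemma~\ref{envelope}(a), and
$E(t_k)\to\Phi(\ol x)=F(\ol x)$.

Adding a constant to $g$, we assume that $F(\ol x)=0$. Then $E$ is nonincreasing
with limit $0$. If $E$ vanishes at some time, then $E$ and $N$ vanish from that
time on, $x$ is eventually equal to $\ol x$, and we are done. So assume that
$E>0$.

\smallskip
\textbf{Step 2: the KL inequality for the energy.}
Let $U,\eta,\varphi$ be given by the KL property of $F$ at $\ol x$. After adding
$2\sqrt s$ to $\varphi(s)$ if necessary, we have $\varphi'(s)\ge1/\sqrt s$.
Choose $r>0$ such that $P$ maps the open ball of radius $r$ around $\ol x$ into
$U$. We claim that
\begin{equation}\label{KLE}
\varphi'(E/2)\,N\ge1\quad\text{at all times when }\|x-\ol x\|<r\text{ and }E<\eta.
\end{equation}
If $N^2\ge E/2$, this follows from $\varphi'(s)\ge1/\sqrt s$. Otherwise
Lemma~\ref{energy}(b) gives $E/2<F(u)<\eta$. Since $\varphi'$ is nonincreasing,
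$u\in U$ and $p\in\partial F(u)$, we then have
$\varphi'(E/2)N\ge\varphi'(F(u))\|p\|\ge1$.

\smallskip
\textbf{Step 3: finite length.}
Take $\tau=t_k$ with $k$ so large that
\[
E(\tau)<\eta\qquad\text{and}\qquad
\|x(\tau)-\ol x\|+\tfrac2\delta\,\varphi\big(E(\tau)/2\big)<r,
\]
and let $[\tau,\tau')$ be the maximal interval starting at $\tau$ on which
$\|x-\ol x\|<r$. On this interval $\varphi(E/2)$ is locally Lipschitz, and
Lemma~\ref{energy}(a) and \eqref{KLE} give, almost everywhere,
\[
-\frac{d}{dt}\varphi(E/2)\ge\frac\delta2\,\varphi'(E/2)N^2\ge\frac\delta2\,N.
\]
Since $\varphi\ge0$, integration yields
\begin{equation}\label{length}
\int_t^{\tau'}N(s)\,ds\le\frac2\delta\,\varphi\big(E(t)/2\big)
\qquad\text{for all }t\in[\tau,\tau').
\end{equation}
If $\tau'$ were finite, we would get
$r=\|x(\tau')-\ol x\|\le\|x(\tau)-\ol x\|+\int_\tau^{\tau'}N(s)\,ds<r$. So
$\tau'=+\infty$ and $N$ is integrable. Now (a) and (b) follow from
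\eqref{speed}. By (a), $x(t)$ has a limit, which must be $\ol x$.
\end{proof}

It remains to check that Theorem~\ref{main} contains the theorem of \cite{bcl}.
That theorem is stated in terms of the number $L=\min(L_1,L_2)$, where
$L_1,L_2>0$ are given by
\begin{align*}
L_1^2&=\max\big\{(\gamma+1)^2,\ (\gamma+2)\big((1+\lambda\beta)^2+1\big)\big\},\\
L_2^2&=\max\big\{(\gamma+1)^2+\gamma\lambda\beta,\
        (2+\lambda\beta)^2+\gamma(2+\lambda\beta)\big\},
\end{align*}
the conditions
\[
(\rho)\qquad\left\{
\begin{aligned}
A&:=-\frac{\gamma}{2\lambda}+\frac\beta2(L^2+2\gamma^2+1)<0,\\
B&:=-\frac{\gamma}{2\lambda L^2}+\frac\beta2(L^2+\gamma^2+1)<0,\\
C&:=-\frac{2L^2+1}{(L^2+1)^2}\gamma^2+3\beta\gamma\lambda-1<0,
\end{aligned}\right.
\]
and the function
\[
H(z,v,w)=(f+g)(z)+\frac1{2\lambda}\|z-v\|^2-\frac C{2\lambda}\|w\|^2,
\qquad z,v,w\in\R^n.
\]

\begin{corollary}[{Bo\c{t}, Csetnek and L\'aszl\'o \cite[Theorem 16]{bcl}}]
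\label{original}
Let $f+g$ be bounded from below, let $(\rho)$ hold and let $H$ be a KL function.
If the solution $x$ of \eqref{system} is bounded, then conclusions (a), (b) and
(c) of Theorem~\ref{main} hold.
\end{corollary}

\begin{proof}
Since $L\ge1+\gamma$, the inequality $A<0$ gives
$\lambda\beta<\gamma/L^2<\gamma/(1+\gamma)$. Moreover, by the sum rule,
\begin{equation}\label{diagonal}
H(z,z,0)=(f+g)(z),\qquad
\partial H(z,z,0)=\partial(f+g)(z)\times\{0\}\times\{0\}.
\end{equation}
So for each $\ol z\in\crit(f+g)$ the KL inequality of $H$ at $(\ol z,\ol z,0)$,
restricted to points $(z,z,0)$, is the KL inequality of $f+g$ at $\ol z$.
Theorem~\ref{main} applies.
\end{proof}

\begin{remark}
The lower bound on $f+g$ and the conditions $B<0$ and $C<0$ were not used. The
range \eqref{cond} is considerably larger than $(\rho)$. Indeed,
$L^2\ge\max\{4\gamma,4\}$, so $B<0$ forces $\lambda\beta<1/20$ for every
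$\gamma$, whereas \eqref{cond} admits any $\lambda\beta<1$ once $\gamma$ is
large enough.
\end{remark}

\section{Convergence rates}\label{sec-rates}

When $\varphi$ is a power function, \eqref{KLE} and \eqref{length} turn into
explicit rates.

\begin{definition}\label{Loj}
A proper lower semicontinuous function $h$ has \emph{\L{}ojasiewicz exponent}
$\theta\in(0,1)$ at $\ol z\in\crit h$ if there is $K>0$ such that
$|h(z)-h(\ol z)|^\theta\le K\|\xi\|$ for all $z$ near $\ol z$ and all
$\xi\in\partial h(z)$.
\end{definition}

\begin{theorem}\label{rates}
Let $\lambda\beta<\gamma/(1+\gamma)$. Suppose that the solution $x$ of
\eqref{system} converges to $\ol x\in\crit(f+g)$ and that $f+g$ has
\L{}ojasiewicz exponent $\theta\in[\frac12,1)$ at $\ol x$. Then, as
$t\to+\infty$:
\begin{itemize}
\item[(a)] if $\theta=\frac12$, then
$\|x(t)-\ol x\|+\|\dot x(t)\|=O(e^{-at})$ for some $a>0$;
\item[(b)] if $\theta>\frac12$, then
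$\|x(t)-\ol x\|+\|\dot x(t)\|=O\big(t^{-\frac{1-\theta}{2\theta-1}}\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\omega(x)=\{\ol x\}$, the proof of Theorem~\ref{main} applies with this
$\ol x$. As there, we may assume that $F(\ol x)=0$ and $E>0$. In Step 2 we can
take $\eta=1$ and $\varphi(s)=Ms^{1-\theta}$ with $M$ large, since this function
already satisfies $\varphi'(s)\ge1/\sqrt s$ on $(0,1)$. From $x(t_k)\to\ol x$,
$\dot x(t_k)\to0$, \eqref{speed} and \eqref{length} we obtain
\[
\|x(t)-\ol x\|+\|\dot x(t)\|\le(\gamma+3)\int_t^{+\infty}N(s)\,ds
=O\big(E(t)^{1-\theta}\big).
\]
By \eqref{KLE} and Lemma~\ref{energy}(a), there is $c>0$ such that
$\dot E\le-cE^{2\theta}$ almost everywhere on $[\tau,+\infty)$. For
$\theta=\frac12$ this gives $E(t)=O(e^{-ct})$. For $\theta>\frac12$ it gives
$\frac d{dt}E^{1-2\theta}\ge(2\theta-1)c$, hence $E(t)=O(t^{-1/(2\theta-1)})$.
Both claims follow.
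\end{proof}

\begin{remark}
In \cite[Theorem 20]{bcl} the rates are stated under $(\rho)$, in terms of a
\L{}ojasiewicz exponent $\theta$ of $H$ at $(\ol x,\ol x,0)$. By
\eqref{diagonal}, such a $\theta$ is also an exponent of $f+g$ at $\ol x$. That
theorem includes finite time convergence for $\theta<\frac12$, but this case
cannot occur. Indeed, $(0,0,-Cw/\lambda)\in\partial H(\ol x,\ol x,w)$, so the
inequality for $H$ requires
\[
\Big(\frac{|C|}{2\lambda}\|w\|^2\Big)^\theta\le K\,\frac{|C|}{\lambda}\|w\|
\quad\text{for all small }w,
\]
and $C\neq0$ forces $\theta\ge\frac12$. Thus Theorem~\ref{rates} contains all of
\cite[Theorem 20]{bcl}.
\end{remark}

\end{document}
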